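# Representation Invariant Near-ignorance Models That Learn at Rate 1/N: a First-order Classification by Deviation Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sets of priors on the simplex that share three properties of the Imprecise Dirichlet Model: near-ignorance, representation invariance, and imprecision of order $1/N$ after $N$ observations. We classify their inferences up to errors $o(1/N)$, for samples whose relative frequencies have positive limits. If predictions about the next observation are representation invariant, then $N$ times the gap between the upper expectation and the sample mean always has a limit. This limit is either infinite for every non-constant gamble or a law-invariant deviation measure. In the finite case it determines, to first order, all predictions about finitely many future observations. Conversely, every such deviation measure arises from an exactly representation invariant near-ignorance model made of priors or limits of priors. Proper priors suffice if and only if an explicit $\log\log$ condition holds, and upper probabilities can then be computed from one-dimensional integrals. We also determine which deviation measures arise from proper models that satisfy specificity.

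**Keywords.** Prior near-ignorance, representation invariance, Imprecise Dirichlet Model, deviation measure, specificity.

## 1 Introduction

Walley's *Imprecise Dirichlet Model* (IDM) [1] is the standard tool for learning the chances of a categorical variable without prior information. With $m$ categories, the unknown vector $P$ of chances lies in

$$\Delta_m=\Big\{p\in\mathbb R^m:\ p_i\ge0,\ \sum_i p_i=1\Big\}.$$

Let $n=(n_1,\dots,n_m)$ be the counts in $N$ independent observations, and let $f\in\mathbb R^m$ be a gamble on the next one. IDM updates all Dirichlet priors of a given strength $s$ and obtains

$$\overline E[f\cdot P|n]=\frac{n\cdot f+s\max f}{N+s}.\tag{1}$$

Besides coherence and the likelihood principle [2], the case for IDM rests on the following requirements.

*Near-ignorance:* before any observation, every non-trivial event has lower probability 0 and upper probability 1.

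*Representation Invariance Principle (RIP):* relabelling, splitting or merging categories does not change the inferences. With no data, this gives the symmetry and embedding principles.

*Learning/Convergence Principle (LCP):* lower and upper probabilities approach the observed frequencies as $N$ grows.

Mangili and Benavoli [3] asked which models, other than those built on Dirichlet distributions, meet these requirements. They examined three families of normalized infinitely divisible priors. One of them, the *Normalized 2dof Gamma* model (N2dG), satisfies RIP for events. To an event observed $k$ times it assigns the probability interval

$$\Big[\max\Big(0,\frac{k-s}{N}\Big),\ \min\Big(1,\frac{k+s}{N}\Big)\Big].\tag{2}$$

Earlier, de Cooman, Miranda and Quaeghebeur [4] had derived necessary conditions on representation invariant predictions, and had asked how far IDM is unique. De Cooman, De Bock and Diniz [5] developed a general theory of such inference systems. Their main learning examples are IDM, a skeptical version of it and the Haldane system. To our knowledge, the range of possible solutions has not been described.

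We describe it, to first order, for all models that learn at the rate of IDM. The prior strength of such a model turns out to be a functional $D$, which appears in the expansion

$$\overline E[f\cdot P|n]=\frac{n\cdot f}{N}+\frac{D_p(f)}{N}+o\Big(\frac1N\Big),\qquad \frac nN\to p,\quad\text{all }p_i>0.$$

Section 3 proves that this expansion exists, with no regularity assumption on the priors, and that $D$ is a law-invariant deviation measure in the sense of risk analysis [6]. Section 4 shows that every such $D$ occurs, and identifies those that occur with proper priors. Section 5 adds the requirement of specificity.

Several ingredients have antecedents. Bounds on the derivative of a log-density were used to model ignorance by Walley [7], and limits of truncated priors by Benavoli and Zaffalon [8]. Our integration by parts is that of Diaconis and Ylvisaker [9]. In robust optimization, Gotoh, Kim and Lim [10] showed that worst-case expectations over small neighbourhoods of a distribution expand in terms of deviation measures. Their neighbourhoods are prescribed. Ours must come from one set of priors, for all samples at once.

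## 2 Models and deviation measures

We write $\Delta_m^\circ$ for the set of $p\in\Delta_m$ with positive coordinates, $p_A=\sum_{i\in A}p_i$ and $p^n=\prod_ip_i^{n_i}$. The notation $n>0$ means that all counts are positive, and $e_i$ is the $i$-th unit vector.

A *proper prior* is a probability measure $\pi$ on $\Delta_m$ with $\pi(\Delta_m^\circ)>0$. It gives positive probability to every sample, so it has posteriors $\pi_n\propto p^n\pi$. A *limit prior* is a family $(\pi_n)_n$ that is the weak limit, for every $n$, of the posteriors of one sequence of proper priors. Limit priors include the proper ones, and form a compact metrizable space. They satisfy Bayes' rule in the form

$$E[P_iF(P)|n]=E[P_i|n]\,E[F(P)|n+e_i]\qquad(F\text{ continuous}).\tag{3}$$

A *model* specifies a non-empty set $\mathscr M_m$ of limit priors for each $m\ge2$. Upper expectations $\overline E$ are suprema over this set. The model is *proper* if all its priors are proper. Every model obeys the likelihood principle, and proper models are coherent by [2, Th. 7.8.1].

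A surjection $\rho:\{1,\dots,m'\}\to\{1,\dots,m\}$ merges or relabels categories. It acts on counts and chances by summation. We say that a model satisfies *RIP* if

$$\overline E[F(\rho P)|n']=\overline E[F(P)|\rho n']\tag{4}$$

for all $\rho$, all $n'$ and all linear $F$. This is the invariance of gambles on the next observation studied in [4]. We say that it satisfies *full RIP* if (4) holds for all continuous $F$. Our necessary conditions assume only RIP, and our constructions satisfy full RIP.

### 2.1 Deviation measures

A *deviation measure* assigns a real number $D_p(f)$ to every $m\ge2$, $p\in\Delta_m^\circ$ and $f\in\mathbb R^m$, so that:

- **(D1)** $D_p$ is subadditive and positively homogeneous, and $D_p(f+c)=D_p(f)$ for constants $c$;
- **(D2)** $D_p(f\circ\rho)=D_{\rho p}(f)$, that is, only the law of the gamble matters;
- **(D3)** $D_p(f)$ is continuous in $p$.

These are the law-invariant deviation measures of [6] on finite spaces, with continuity in $p$ required and $D=0$ allowed. The *event function* of $D$ and its supremum are

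$$g(x)=D_{(x,1-x)}(1,0),\qquad s=\sup_{0<x<1}g(x).$$

Lemma 1 below shows that $D\ge0$ and $s<\infty$.

*Example 1.* The following are deviation measures. Here $Z,Z'$ are independent with distribution $p$.

| | $D_p(f)$ | $g(x)$ |
|---|---|---|
| upper range $U$ | $\max f-p\cdot f$ | $1-x$ |
| lower range $L$ | $p\cdot f-\min f$ | $x$ |
| range $R$ | $\max f-\min f$ | $1$ |
| standard deviation | $\sqrt{\operatorname{Var}f(Z)}$ | $\sqrt{x(1-x)}$ |
| mean absolute deviation | $E\lvert f(Z)-p\cdot f\rvert$ | $2x(1-x)$ |
| Gini mean difference | $E\lvert f(Z)-f(Z')\rvert$ | $2x(1-x)$ |

Sums, maxima and positive multiples give further examples. ■

## 3 The strength of a representation invariant model

Define the rescaled gap between upper expectation and sample mean,

$$\delta(f|n)=N\,\overline E[f\cdot P|n]-n\cdot f .$$

**Theorem 1.** *Let a model satisfy RIP, and take limits as $N\to\infty$ and $n/N\to p\in\Delta_m^\circ$. Exactly one of the following holds.*

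1. *$\delta(f|n)\to\infty$ for all $m$, all $p$ and all non-constant $f$.*
2. *There is a deviation measure $D$ such that $\delta(f|n)\to D_p(f)$ for all $m$, $p$ and $f$.*

*In the second case, every polynomial $F$ satisfies*

$$\overline E[F(P)|n]=\mathrm{Dir}_n[F]+\frac{D_p(\nabla F(p))}{N}+o\Big(\frac1N\Big),\tag{5}$$

*where $\mathrm{Dir}_n$ denotes expectation under the Dirichlet distribution with parameter $n$. In that case we also have, for every $m$, every $f$ and every $n\ne0$,*

$$\overline E[f\cdot P|n]\le\frac{n\cdot f+sR(f)}{N}.\tag{6}$$

■

All the main proofs are collected in the Appendix. In the second case we say that the model has *finite strength*, and we call $D$ its *strength*. By (1), IDM has strength $sU$. By (6), finite strength implies LCP.

Predictions about finitely many future observations are expectations of polynomials. Hence (5) says that two RIP models of finite strength agree on all such predictions up to $o(1/N)$, at positive limiting frequencies, if and only if they have the same strength.

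**Corollary 1.** *Let a model satisfy RIP. Consider one non-constant gamble and one sequence of samples with $N\to\infty$ and $n/N\to p\in\Delta_m^\circ$. If the imprecision $\overline E-\underline E$ is $O(1/N)$ along this sequence, the model has finite strength. If it is $o(1/N)$, every prior of the model has $E[P|n]=n/N$ for all $n\neq0$.* ■

Indeed, $N$ times the imprecision is $\delta(f|n)+\delta(-f|n)$. If this tends to zero, Lemma 1(c) gives $s=0$, and we apply (6) to $\pm f$. So $1/N$ is the fastest rate available to a RIP model whose predictions keep any imprecision after the first observation.

## 4 A near-ignorance model for every deviation measure

We use the coordinates $p_i\propto e^{\theta_i}$, with $\theta\in\mathbb R^m$ taken modulo constants. Lebesgue measure in these coordinates is Haldane's measure $H(dp)=dp/\prod_ip_i$. Let $\partial_f$ denote the derivative in $\theta$ in the direction $f$.

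Let $W_m(D)$ be the set of positive functions $w$ on $\Delta_m^\circ$ such that $\log w$ is locally Lipschitz and

$$\partial_f\log w(p)\le D_p(f)\quad\text{for almost every }p\text{ and all }f.\tag{7}$$

Define

$$\mathscr M_m(D)=\Big\{wH:\ w\in W_m(D),\ \int w\,dH=1\Big\}.$$

This set can be empty, because (7) limits how quickly $w$ can vanish at the boundary. The decisive condition is

$$\lim_{x\to0}\ \frac{1}{\log\log(1/x)}\int_x^{1/2}\frac{g(y)}{y}\,dy=\infty.\tag{8}$$

**Theorem 2.** *Let $D$ be a deviation measure.*

1. *There is a model of limit priors that satisfies near-ignorance and full RIP and has strength $D$.*
2. *There is a proper RIP model of strength $D$ if and only if (8) holds. In that case $\mathscr M(D)$ is such a model, and it satisfies near-ignorance and full RIP.*
3. *If a proper RIP model has strength at most $D$, then each of its posteriors given $n>0$ is also a posterior of $\mathscr M(D)$ given $n$.* ■

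Theorems 1 and 2 together put the first-order behaviours of RIP near-ignorance models with imprecision $O(1/N)$ in bijection with the deviation measures. The invariance in Theorem 2 is exact for every sample, including samples with unobserved categories.

Condition (8) holds whenever $g(0+)>0$, and so for $D+\varepsilon U$ with any $D$ and any $\varepsilon>0$. It fails for the standard deviation, which therefore needs limit priors. It holds if $g(x)\sim(\log 1/x)^{-\gamma}$ with $0<\gamma<1$, and fails for $\gamma=1$.

The next result lists the possible behaviours on events.

**Proposition 1.** *A function $g:(0,1)\to[0,\infty)$ is the event function of a deviation measure if and only if $g(x)/x$ is non-increasing and $g(x)/(1-x)$ is non-decreasing.* ■

Although $\mathscr M(D)$ is infinite-dimensional, its inferences about events are easy to compute. Put

$$h(x)=\exp\int_{1/2}^x\frac{g(y)}{y(1-y)}\,dy .$$

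**Proposition 2.** *Assume (8). Under $\mathscr M(D)$, a non-trivial event $A$ observed $k$ times in $N$ trials has upper probability*

$$\overline E[P_A|n]=\frac{\int_0^1x^{k}(1-x)^{N-k-1}h(x)\,dx}{\int_0^1x^{k-1}(1-x)^{N-k-1}h(x)\,dx},\tag{9}$$

*where the ratio is read as 1 if the denominator is infinite.* ■

For $D=sU$ we have $h\propto x^s$, and (9) gives the IDM value. For $D=sR$ we have $h=(x/(1-x))^s$, and (9) gives the N2dG value in (2).

## 5 Specific models

IDM has a further property, called *specificity* [11, 4, 5]. Given that the next observation falls in a set $B$, the prediction is the one obtained by discarding all categories and observations outside $B$. For a proper model, we take this to mean

$$\sup_{\pi\in\mathscr M_m}\frac{E[\sum_{i\in B}f_iP_i|n]}{E[P_B|n]}=\overline E\big[f\cdot P\,\big|\,(n_i)_{i\in B}\big]\tag{10}$$

for all $n$, all $B$ with $|B|\ge2$ and all $f\in\mathbb R^B$. The right side is computed in $\mathscr M_{|B|}$.

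**Theorem 3.** *A deviation measure $D$ is the strength of a proper, specific RIP model if and only if*

$$D=\sup_{(a,b)\in C}\,(aU+bL)$$

*for some non-empty bounded set $C\subset(0,\infty)\times[0,\infty)$. The model can then be chosen to satisfy near-ignorance and full RIP.* ■

## 6 The bag of marbles revisited

In the example of [3], two of eight marbles drawn from a bag are red. Table 1 gives the probability interval for red at the next draw. None of the entries depends on how the colours are grouped. The last two rows follow from (9) with $h\propto xe^{2x}$.

| Model | Lower | Upper |
|---|---|---|
| IDM, $s=1$ | 0.222 | 0.333 |
| N2dG, $s=1$ | 0.125 | 0.375 |
| $\mathscr M(U+\text{mean absolute deviation})$ | 0.191 | 0.380 |
| $\mathscr M(U+\text{Gini mean difference})$ | 0.191 | 0.380 |

Table 1: Probability that the next marble is red.

The last two models have the same event function, so they agree on every event for every sample. They are nevertheless different. For a gamble taking the values $0,1,2$ with equal frequencies, their strengths are $1+2/3$ and $1+8/9$. Thus the probabilities of events do not determine a RIP model, even to first order.

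## 7 Comparison with IDM and N2dG

Sets of Dirichlet priors occupy a very small part of the classification. Suppose that a RIP model of finite strength consists of Dirichlet priors, with arbitrary parameters. For $m=2$, letting $N\to\infty$ in (6) shows that the parameters $(\alpha_1,\alpha_2)$ are bounded. Hence

$$\frac{g(x)}{1-x}=\sup_\alpha\Big(\alpha_1-\alpha_2\frac{x}{1-x}\Big).$$

The right side is non-increasing in $x$, while the left side is non-decreasing by Proposition 1. So $g(x)=s(1-x)$. No other function in Proposition 1 can be obtained from a RIP model of Dirichlet priors.

N2dG, which was found as an example, turns out to be universal. By (6), the probability intervals of every RIP model of finite strength lie inside the intervals (2) with $s=\sup g$. This holds at every sample size and for any number of categories.

Finally, Theorem 3 explains why the known examples look alike. For proper RIP models of finite strength, specificity forces the first-order imprecision of a gamble to depend only on its mean and its two extreme values. Without specificity, it can depend on the whole distribution of the gamble.

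## 8 Conclusions

Among models with imprecision $O(1/N)$, near-ignorance and representation invariance leave exactly one first-order choice at positive limiting frequencies, namely a deviation measure. Properness and specificity restrict this choice in the ways given by (8) and Theorem 3.

Models of equal strength can still differ on small samples and on unobserved categories, and we have not classified these differences. The models in the first alternative of Theorem 1, which learn more slowly or not at all, are also left for further study.

## A Appendix: Proofs

### A.1 A comparison lemma

Write $E_p[f|\rho]$ for the vector of $p$-averages of $f$ over the blocks of $\rho$. Part (a) below is the familiar monotonicity of law-invariant convex functionals under averaging.

**Lemma 1.** *A deviation measure satisfies:*

*(a) $0\le D_{\rho p}(E_p[f|\rho])\le D_p(f)$;*

*(b) $D_q(f)\ge\lambda D_p(f)$ whenever $\lambda\geq0$ and $q\ge\lambda p$ coordinatewise;*

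*(c) $s<\infty$ and $(\min_ip_i)^2\,sR(f)\le D_p(f)\le sR(f)$.*

*The same holds for a family that satisfies (D1) and (D2) and is defined only when $Np$ has integer coordinates, for a fixed $N\ge2$.*

*Proof.* Suppose first that $Np$ and $Nq$ have integer coordinates. Let $d$ be $D$ at the uniform distribution on $N$ points. Let $\mathbf x\in\mathbb R^N$ list each $f_i$ exactly $Np_i$ times, and let $\mathbf y$ list it $Nq_i$ times. By (D2), $D_p(f)=d(\mathbf x)$ and $D_q(f)=d(\mathbf y)$.

The function $d$ is convex and permutation invariant. By Birkhoff's theorem, applying a doubly stochastic matrix cannot increase it. Averaging within blocks, and then over all points, gives (a).

For (b), let $i(k)$ and $j(l)$ be the categories of the entries $\mathbf x_k$ and $\mathbf y_l$. The matrix

$$T_{kl}=\frac{\lambda\,1\{i(k)=j(l)\}}{Nq_{j(l)}}+\frac1N\Big(1-\frac{\lambda p_{j(l)}}{q_{j(l)}}\Big)$$

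is doubly stochastic, and $T\mathbf y-\lambda\mathbf x$ is constant. This proves (b). For a deviation measure, (b) and non-negativity extend from rational points by (D3).

By (b), $g(x)\ge\min(x,1-x)\,g(x')$ for all $x,x'$. Hence $s<\infty$ and $g(x)\ge\min(x,1-x)s$. Now $f-\min f$ is a non-negative combination of indicators with total weight $R(f)$, which gives the upper bound in (c). In particular $D$ is jointly continuous in $(p,f)$, so (a) also extends from rational points.

For the lower bound, choose $i$ with $f_i=\max f$, and apply (a) to the partition into $\{i\}$ and its complement. The two block averages differ by at least $(\min_jp_j)R(f)$, and $g(p_i)\ge(\min_jp_j)s$. ■

### A.2 Proof of Theorem 1

*Step 1: fixed sample size.* For $N\ge2$, the numbers $\delta(f|n)$ with $n>0$ satisfy (D1) and (D2) as functions of $(n/N,f)$. So Lemma 1 applies to them.

By RIP, the value of $\delta$ for a non-trivial event observed $k$ times depends only on $N$ and $k$. Call it $g_N(k)$, and put $s_N=\max_{0\le k\le N}g_N(k)$. We claim that, for $0<k<N$, $0\le k'\le N$ and $\lambda\ge0$,

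$$g_N(k)\ge\lambda g_N(k')\quad\text{if }(k,N-k)\ge\lambda(k',N-k').\tag{11}$$

For $0<k'<N$ this is Lemma 1(b). For $k'=N$ it follows from $g_N(N)\le0\le g_N(k)$. For $k'=0$, take $N$ categories observed once each and one unobserved category $z$. Average the indicator of $B\cup\{z\}$ over all sets $B$ of $k$ observed categories. The result is $k/N+(1-k/N)1_{\{z\}}$. Hence $g_N(k)\ge(1-k/N)g_N(0)$, which proves the claim.

Using (11), the argument for Lemma 1(c) gives

$$\Big(\min_i\frac{n_i}{N}\Big)^2s_NR(f)\le\delta(f|n)\le s_NR(f).\tag{12}$$

The lower bound holds for $n>0$, and the upper bound for all $n\neq0$.

*Step 2: a martingale.* For a prior of the model, put $S(n)=NE[P|n]-n$. Then $\delta(f|n)$ is the supremum of $f\cdot S(n)$ over the model. Summing (3) over $i$ gives

$$S(n)=\sum_iE[P_i|n]\,S(n+e_i).\tag{13}$$

Therefore $s_N\le s_{N+1}$. Let $\sigma=\lim s_N$. If $\sigma=\infty$, then (12) gives the first alternative. Assume from now on that $\sigma<\infty$, so that $|S_i(n)|\le\sigma$. By (3),

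$$\operatorname{Var}(P_i|n)=E[P_i|n]\big(E[P_i|n+e_i]-E[P_i|n]\big)\le\frac{2\sigma+1}{N},$$

and hence

$$E[(P_i-n_i/N)^2|n]\le(\sigma+1)^2/N.\tag{14}$$

Continue the sample to size $N'>N$ by drawing $P$ from $\pi_n$ and then sampling independently from $P$. By (3), this is the same as using the successive predictive probabilities. Let $n'$ be the resulting counts, and let $\mathbb E$ denote expectation over them. Iterating (3) and (13) gives

$$E[F(P)|n]=\mathbb E\,E[F(P)|n'],\qquad S(n)=\mathbb E\,S(n').\tag{15}$$

We have $|n_i'/N'-n_i/N|\le\sigma/N'+E[\,|P_i-n_i/N|\;|\,n']$. So (14) and (15) yield

$$\mathbb E\,|n_i'/N'-n_i/N|\le(2\sigma+1)/\sqrt N.\tag{16}$$

*Step 3: convergence.* Fix $p$ and $f$. Let $\ell$ be the lower limit of $\delta(f|n)$ as $N\to\infty$ and $n/N\to p$. Choose samples $n^{(j)}$, of sizes $N_j$, along which it is attained.

Given $0<\lambda<1$, choose a neighbourhood $V\subset\Delta_m^\circ$ of $p$ in which any two points satisfy $q\ge\lambda q'$. Apply (15) with $N'=N_j$. For $j$ large, Lemma 1(b) and (12) give

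$$f\cdot S(n)\le\lambda^{-1}\delta(f|n^{(j)})+\sigma R(f)\Pr(n'/N_j\notin V).$$

By (16), the probability tends to zero as $N\to\infty$ and $n/N\to p$, uniformly in the prior and in $N_j>N$. Let $j\to\infty$ first, and then take the supremum over priors. We obtain $\limsup\delta(f|n)\le\ell/\lambda$.

So the limit $D_p(f)$ exists. It inherits (D1), (D2) and the inequality of Lemma 1(b), and that inequality implies (D3).

*Step 4: the bound (6).* By (12) it suffices to show $\sigma\le s$. Choose $k_N$ with $g_N(k_N)=s_N$, and a subsequence along which $k_N/N\to x_0\in[0,1]$. For $0<\lambda<1$, put $x=\lambda x_0+(1-\lambda)/2$. Applying (11) with $k/N\to x$ gives $g(x)\ge\lambda\sigma$. Now let $\lambda\to1$.

*Step 5: polynomials.* Put $q_i=E[P_i|n]$ and $Y=(n_i'-n_i)/(N'-N)$. The continuation of the sample is exchangeable, so (15) gives $q_iS(n+e_i)=\mathbb E[YS(n')]$. Consequently,

$$q_i\,|S_j(n+e_i)-S_j(n)|\le\sigma\,\mathbb E|Y-q_i|.$$

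As $N'\to\infty$, the right side tends to $\sigma E[\,|P_i-q_i|\;|\,n]$, which is $O(N^{-1/2})$. Also $q_i\to p_i>0$. Thus $S(n+e_i)-S(n)\to0$, uniformly over the model.

Let $F(p)=p_{i_1}\cdots p_{i_d}$, and put $n^{[l]}=n+e_{i_1}+\dots+e_{i_{l-1}}$. By (3),

$$E[F(P)|n]=\prod_{l=1}^d\frac{n^{[l]}_{i_l}+S_{i_l}(n^{[l]})}{N+l-1}=\mathrm{Dir}_n[F]+\frac{\nabla F(p)\cdot S(n)}{N}+o\Big(\frac1N\Big),$$

again uniformly. By linearity this holds for every polynomial. Taking suprema gives (5). ■

### A.3 Properties of $W_m(D)$

By mollification and the joint continuity of $D$, a positive function $w$ belongs to $W_m(D)$ if and only if

$$w(p(1))\le w(p(0))\exp\int_0^1D_{p(t)}(\theta'(t))\,dt\tag{17}$$

along every piecewise smooth path. It is enough to check (17) on segments in $\theta$.

It follows that $W_m(D)$ contains the positive constants. It is closed under positive multiples, finite minima and maxima, weighted geometric means, and mixtures that are finite at one point. Put

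$$r_m(p)=h(\min_ip_i)\le1.$$

**Lemma 2.**

*(a) If $w\in W_m(D)$, then $p\mapsto w(\rho p)$ belongs to $W_{m'}(D)$.*

*(b) The functions $h(p_i)$ and $r_m$ belong to $W_m(D)$.*

*(c) Every $w\in W_m(D)$ is at least a positive multiple of $r_m$.*

*(d) If (8) holds, then $r_m^\varepsilon$ is $H$-integrable for all $m$ and all $\varepsilon>0$. If every $r_m$ is $H$-integrable, then (8) holds.*

*Proof.* (a) The image under $\rho$ of a path with velocity $f$ has velocity $E_p[f|\rho]$. Apply (17) and Lemma 1(a).

(b) For $m=2$, we have $\partial_f\log h(p_1)=g(p_1)(f_1-f_2)\le D_p(f)$. Now use (a) and take minima, noting that $h$ is non-decreasing.

(c) Normalize $\max_i\theta_i=0$, and put $t_0=\min_i\theta_i$. The path $\theta_i(t)=\max(\theta_i,t)$, for $t_0\le t\le0$, joins $p$ to the uniform distribution $u$. Its velocity is the indicator of a set of probability at most $me^t$.

By Lemma 1(b), $g(x)/(1-x)$ is non-decreasing. So, while $me^t\le1/2$, the integrand in (17) is at most $g(me^t)/(1-me^t)$. Since $\min_ip_i\le me^{t_0}$, this part of the path contributes at most $-\log r_m(p)$. The rest contributes at most $s\log(2m)$. Hence $w(p)\ge(2m)^{-s}w(u)\,r_m(p)$.

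(d) Condition (8) says exactly that $h(x)=O((\log1/x)^{-k})$ as $x\to0$, for every $k$. The range $R$ is a norm on the $(m-1)$-dimensional $\theta$-space, and

$$e^{-R(\theta)}/m\le\min_ip_i\le e^{-R(\theta)}.$$

Under (8), $r_m^\varepsilon$ therefore decays faster than any power of $R(\theta)$, and is integrable. Conversely, for small $x$,

$$\int r_m\,dH\ge h(x)\,H\{\min_ip_i\ge x\}\ge c_m\,h(x)(\log1/x)^{m-1}$$

with $c_m>0$. Finiteness for every $m$ gives (8). ■

**Lemma 3.** *Let $w\in W_m(D)$, with $p^nw$ integrable. The distribution proportional to $p^nwH$ satisfies*

$$f\cdot S(n)=E[\partial_f\log w|n]\le E[D_P(f)|n].$$

*Proof.* We have $\partial_f(p^nw)=(n\cdot f-Np\cdot f+\partial_f\log w)\,p^nw$. The first factor is bounded. So this derivative of an integrable function is itself integrable, and its integral is zero. ■

**Lemma 4.** *Let $\pi$ be a proper prior in a RIP model of strength at most $D$. Its restriction $\mu$ to $\Delta_m^\circ$ has an $H$-density in $W_m(D)$.*

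*Proof.* For $n>0$, the posterior is carried by $\Delta_m^\circ$. In (15) we have $f\cdot S(n')\le\delta(f|n')$, and $n'/N'\to P$ almost surely. Theorem 1 and bounded convergence give $f\cdot S(n)\le E[D_P(f)|n]$. Equivalently,

$$\int\big(\partial_f\varphi+D_p(f)\varphi\big)\,d\mu\ge0\tag{18}$$

for every $\varphi=p^n$ with $n>0$.

Let $\varphi\ge0$ be smooth, with compact support in $\Delta_m^\circ$. Its Bernstein polynomials are non-negative combinations of these monomials. They converge to $\varphi$ uniformly on the simplex, together with their first derivatives. In the variable $p$, the operator $\partial_f$ is a polynomial vector field tangent to the simplex. So (18) holds for $\varphi$.

This means that $\partial_f\mu\le D_p(f)\mu$ as distributions in $\theta$. Applying it to $\pm f$, we see that the mollifications $\mu_\eta$ satisfy $|\partial_f\mu_\eta|\le sR(f)\mu_\eta$. They are non-zero, hence positive, and their logarithms have a common Lipschitz constant. They also converge weakly to the finite non-zero measure $\mu$. By the Arzelà–Ascoli theorem, $\mu=wH$ with $\log w$ Lipschitz. The distributional inequality is now (7). ■

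### A.4 Proof of Theorem 2

Lemma 4 proves part 3, because posteriors given $n>0$ depend only on $\mu$. Together with Lemma 2(c,d), it also proves that (8) is necessary in part 2. We assume (8) in Steps 1 to 3.

*Step 1: full RIP.* Write a point of $\Delta_{m'}^\circ$ as $p'_j=p_{\rho(j)}q_j$. Here $p=\rho p'$, and $q$ collects the proportions within the blocks. Haldane's measure factors as $H(dp)H(dq)$, where $H(dq)$ is the product of the Haldane measures of the blocks. The likelihood factors as $p^{\rho n'}q^{n'}$.

So, under a prior $w'H$, the posterior law of $\rho P$ given $n'$ equals the posterior given $\rho n'$ for the density

$$\widetilde w(p)=\int w'(p,q)\,q^{n'}H(dq).\tag{19}$$

Moving in the direction $f\circ\rho$ fixes $q$ and moves $p$ in the direction $f$. By (17) and (D2), each $w'(\cdot,q)$ belongs to $W_m(D)$ when $w'\in W_{m'}(D)$. Hence so does $\widetilde w$, which is integrable because $q^{n'}\le1$. This proves "$\le$" in (4).

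For the reverse inequality, take an integrable $w\in W_m(D)$. It suffices to approximate $w$ in $L^1(H)$ by functions of the form (19). Since $\min(w,cr_m)\uparrow w$ as $c\to\infty$, we may assume $w\le cr_m$. For $0<\varepsilon\le1/2$, put

$$w'_\varepsilon(p,q)=w(p)^{1-\varepsilon}\,r_{m'}(p,q)^\varepsilon .$$

By Lemma 2 this function is integrable and belongs to $W_{m'}(D)$. Its transform (19) is $w^{1-\varepsilon}z_\varepsilon$, where

$$z_\varepsilon(p)=\int r_{m'}(p,q)^\varepsilon q^{n'}H(dq).$$

Since $z_\varepsilon\in W_m(\varepsilon D)$, we have $z_\varepsilon(p)/z_\varepsilon(u)\to1$ as $\varepsilon\to0$, where $u$ is uniform.

To dominate the convergence, note that $d\log h/d\log x\le2s$ on $(0,1/2]$ and that $p\le mu$. Hence $r_{m'}(p,q)\le m^{2s}r_{m'}(u,q)$, and so $z_\varepsilon(p)/z_\varepsilon(u)\le m^s$. Also $w^{1-\varepsilon}\le\max(c,1)\,r_m^{1/2}$, which is integrable. Thus $w^{1-\varepsilon}z_\varepsilon/z_\varepsilon(u)\to w$ in $L^1(H)$.

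*Step 2: near-ignorance.* By RIP it suffices to show $\overline E[P_1]=1$ for $m=2$. The functions $\min\{1,h(p_1),c\,h(p_2)\}$ are integrable and belong to $W_2(D)$. As $c\to\infty$ they increase to $\min\{1,h(p_1)\}$. This limit has infinite integral, but its integral over $\{p_1\le1-\eta\}$ is finite for each $\eta>0$. So the prior means of $P_1$ tend to 1.

*Step 3: the strength.* By Lemma 3, $\delta(f|n)\le sR(f)$, so the strength is finite. Lemma 3 and (14) then show that it is at most $D$.

For the opposite bound, fix $p$ with coordinate $\theta_0$, a gamble $f$ and $0<\lambda<1$. By the Hahn–Banach theorem there is a linear functional $\alpha\le D_p$ with $\alpha(f)=D_p(f)$. It vanishes on constants.

On the neighbourhood $V=\{q:q\ge\lambda p\}$ of $p$, Lemma 1 gives $D_q\ge\lambda\alpha$ and $D_q\ge\kappa R$, where $\kappa=\lambda s(\min_ip_i)^2>0$. Define

$$\beta(\theta)=\max\Big\{0,\ \min\big\{\eta+\lambda\alpha(\theta-\theta_0),\ 2\eta-\kappa R(\theta-\theta_0)\big\}\Big\}.$$

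For small $\eta>0$, the support of $\beta$ is compact and lies in the interior of $V$. On $V$, each of the three functions in the definition satisfies the derivative bound (7). Hence $e^\beta\in W_m(D)$. Near $p$ we have $\partial_f\beta=\lambda D_p(f)$.

For large $c$, the integrable function $\min(e^\beta,cr_m)$ equals $e^\beta$ near $p$. For this prior, Lemma 3 and (14) give $f\cdot S(n)\to\lambda D_p(f)$. Letting $\lambda\to1$ completes part 2.

*Step 4: arbitrary $D$.* For $\varepsilon>0$, the deviation measure $D+\varepsilon R$ satisfies (8). Taking closures in the space of limit priors, put

$$\mathscr M_m^*=\bigcap_{\varepsilon>0}\overline{\mathscr M_m(D+\varepsilon R)}.$$

These sets are nested, compact and non-empty. So $\mathscr M^*_m$ is non-empty, and its upper expectations of continuous functions are the limits of theirs. Near-ignorance and full RIP pass to the limit, and the strength is at most $D$.

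If $D=0$, this finishes the proof. Otherwise $s>0$, and $\beta$ can be constructed as in Step 3. Since $\partial_f\log p_i=f_i-p\cdot f\le R(f)$, the integrable function $e^\beta(\min_ip_i)^\varepsilon$ belongs to $W_m(D+\varepsilon R)$. Any cluster point of the corresponding priors, as $\varepsilon\to0$, belongs to $\mathscr M_m^*$.

By dominated convergence, its posterior given $n>0$ is proportional to $p^ne^\beta H$. Lemma 3 and (14) again give $f\cdot S(n)\to\lambda D_p(f)$. This proves part 1. ■

### A.5 Proof of Proposition 1

Necessity is Lemma 1(b) with $m=2$. Conversely, the two monotonicity conditions imply $g\le2g(1/2)$. Define

$$D_p(f)=\sup_{0<x<1}\frac{g(x)}{x(1-x)}\max\big\{\operatorname{Cov}_p(f,\phi):\ \phi\in[0,1]^m,\ p\cdot\phi=x\big\}.$$

The covariance is at most $x(1-x)R(f)$, so $D$ is finite. Property (D1) is immediate. Property (D2) follows by averaging $\phi$ within blocks.

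If $q\ge\lambda p$ and $\phi$ is feasible for $p$, then $x+\lambda(p_i/q_i)(\phi_i-x)$ is feasible for $q$, and its covariance with $f$ is $\lambda\operatorname{Cov}_p(f,\phi)$. So $D_q\ge\lambda D_p$, which gives (D3).

For an event of probability $y$, the inner maximum is $\min(x,y)-xy$. The term indexed by $x$ is therefore $g(x)(1-y)/(1-x)$ for $x\le y$, and $g(x)y/x$ for $x\ge y$. Its supremum is $g(y)$. ■

### A.6 Proof of Proposition 2

By RIP we may take $m=2$ and $x=p_1$. By (7), $w/h$ is non-increasing for each $w\in W_2(D)$. If the denominator of (9) is finite, the posterior mean under $w$ is therefore at most the posterior mean under $h$, which is (9).

The functions $\min\{h(x),c\,h(1-x)\}$ are integrable, belong to $W_2(D)$, and increase to $h$ as $c\to\infty$. By monotone convergence their posterior means tend to (9). If the denominator is infinite, the divergence occurs at $x=1$, because $h$ is $H$-integrable near 0. The posterior means then tend to 1. ■

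### A.7 Proof of Theorem 3

*Necessity.* Let $N_B=\sum_{i\in B}n_i$, and let $\bar f$ be the sample mean of $f$ within $B$. The ratio in (10) equals

$$\bar f+\frac{\sum_{i\in B}(f_i-\bar f)S_i(n)}{N_B+\sum_{i\in B}S_i(n)}.$$

Subtract $\bar f$ from both sides of (10), multiply by $N_B$, and let $n/N\to p$. Since $S$ is uniformly bounded, we obtain

$$D_p\big(1_B(f-E_p[f|B])\big)=D_{p(\cdot|B)}(f).$$

Write $D(\nu)$ for the deviation of a gamble with law $\nu$. The identity says that

$$D(\lambda\nu+(1-\lambda)\nu_0)=D(\nu),\qquad 0<\lambda\le1,\tag{20}$$

for every centred $\nu$, where $\nu_0$ is the point mass at 0.

Let $\nu$ be centred, with extreme values $x>0$ and $-y<0$. Let $\tau$ be the centred law on $\{x,-y\}$. Splitting each atom of $\nu$ between the two extremes, with its mean preserved, gives $D(\nu)\le D(\tau)$ by Lemma 1(a).

On the other hand, $\nu=\lambda\tau+(1-\lambda)\nu'$ for some small $\lambda>0$ and some centred $\nu'$. Averaging the second component and using (20) gives $D(\nu)\ge D(\tau)$. So $D=\Phi(U,L)$ for some function $\Phi$ on $(0,\infty)^2$.

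This function is positively homogeneous. The splitting argument shows that it is non-decreasing in each variable. Adding two independent gambles shows that it is subadditive. Therefore $\Phi(x,y)$ is the supremum of $ax+by$ over the bounded convex set

$$C_0=\{(a,b)\in[0,\infty)^2:\ ax+by\le\Phi(x,y)\text{ for all }x,y>0\}.$$

If $a=0$ throughout $C_0$, then $g(x)=O(x)$. This violates (8), which is necessary by Theorem 2. So, by convexity, the points with $a>0$ are dense in $C_0$, and we take them as $C$.

*Sufficiency.* Fix $a>0$ and $b\ge0$. Then $aU+bL$ satisfies (8). We show that $\mathscr M(aU+bL)$ is specific. Call a vector $v\ge0$ *admissible* for $n$ if

$$\sum_i(v_i-n_i)_+\le a,\qquad\sum_i(n_i-v_i)_+\le b.$$

If $v>0$ is admissible, then $w=\prod_ip_i^{v_i-n_i}$ belongs to $W_m(aU+bL)$. As $c\to\infty$, the posteriors for $\min(w,cr_m)$ converge to the Dirichlet distribution with parameter $v$. So $v/\sum_iv_i$ is a limit of posterior means.

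Conversely, by Lemma 3 every posterior mean $q$ satisfies

$$f\cdot\big((N+a-b)q-n\big)\le a\max f-b\min f\quad\text{for all }f.$$

If $N+a-b>0$, testing with indicators and their negatives shows that $(N+a-b)q$ is admissible. If $N+a-b\le0$, then $aq$ is admissible.

Positive vectors are dense among the admissible ones, because $a>0$. Hence the left side of (10) is the supremum of $\sum_{i\in B}f_iv_i/\sum_{i\in B}v_i$ over the admissible $v$ with non-zero denominator. The right side is the same supremum over vectors admissible for $(n_i)_{i\in B}$.

Restriction to $B$ preserves admissibility. Any admissible vector on $B$ extends to one for $n$ by setting $v_i=n_i$ outside $B$. This proves (10).

Finally, let $\mathscr M$ be the union of the models $\mathscr M(aU+bL)$ over $(a,b)\in C$. Unions preserve near-ignorance, full RIP and specificity. The strength of $\mathscr M$ is at least each $aU+bL$. It is at most $D$, because $\mathscr M\subset\mathscr M(D)$. ■
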